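# FUNCTIONAL SPARSITY FROM A CONVEX PENALTY

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask whether one convex penalty, fixed before the responses are seen, can make a regression spline vanish exactly on the zero intervals of the regression function. We construct such a penalty for every spline degree $d$. It is a latent group Lasso on runs of B-splines, and its only design requirement is a well-conditioned B-spline Gram matrix. Assume sub-Gaussian errors and Hölder smoothness $r\le d+1$, and let $n^{-3}\le\delta\le 1/e$. Each zero interval that reaches the boundary, or that covers a sufficiently large multiple of $\log n$ knot intervals, is then estimated as zero with probability at least $1-\delta$. The $L_2$ error is of order $\{\log(1/\delta)/n\}^{r/(2r+1)}$. For Gaussian errors and guarantees that are uniform over the spline space, no convex penalty avoids the factor $\log(1/\delta)$. If also $d\ge3$, the knots are numerous and the design is locally uniform, no convex function of the absolute coefficients gives such a guarantee with bounded risk. For cubic splines and these designs, a Lasso on the B-splines and their first differences resolves single knot intervals away from the boundary.

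*Key words and phrases:* B-spline, irrepresentable condition, latent group Lasso, local sparsity, sparsistency.

## 1. Introduction

A predictor often affects a response over only part of its range. A grip force, for example, stays at its background level until the subject reacts. A fitted curve is easier to read if it is exactly zero over such stretches. We study this problem in the model

$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $X_i\in[0,1]$ and $f$ may vanish on some subintervals.

Wang and Kai (2015) observed that a spline vanishes between two adjacent knots when a group of consecutive B-spline coefficients vanishes. They applied a nonconvex group bridge penalty to these overlapping groups. In their second simulation, with cubic splines, it found at least 94% of the zero intervals. The Lasso and the overlapping group Lasso found between 20% and 47%, and they found fewer when the sample size was doubled. In related models, James, Wang and Zhu (2009) used $\ell_1$ methods on a grid. Much of the later work uses a pilot estimate (Zhou, Wang and Wang (2013)) or a nonconvex penalty (Lin et al. (2017); Guan, Lin and Cao (2020); Wang et al. (2023)).

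General theory points the same way. The Lasso selects consistently only under an irrepresentable condition on the design (Zhao and Yu (2006); Wainwright (2009)). Graczyk et al. (2023) gave an analogous necessary condition for any given polyhedral penalty. Guarantees for overlapping group Lassos also need conditions on the design and the signal (Obozinski, Jacob and Vert (2011); Percival (2012)). Removing such conditions is a standard argument for nonconvex penalties (Loh and Wainwright (2017)). In spline regression, the correlations between neighboring basis functions come from the basis itself, and more data do not reduce them.

Was convexity the reason that the two Lassos failed? We show that convexity is no obstacle. For every degree, we construct a norm that sets zero intervals to zero exactly, up to and including their endpoints, provided that they reach the boundary or are not too short. It needs no irrepresentable condition and no lower bound on the nonzero part of $f$. We also identify an obstacle that both Lassos do face: their penalties ignore the signs of the coefficients. With Gaussian errors, a locally uniform design and enough knots, this rules out uniform recovery over the spline space, with bounded risk, from degree three on.

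Several ingredients are known. The latent form of the penalty is due to Jacob, Obozinski and Vert (2009). Obozinski, Jacob and Vert (2011) studied weights that depend on group size, and Simon and Tibshirani (2012) measured a group by the norm of its fit. Hejný et al. (2024) tuned the weights of a fused Lasso so that it recovers all its patterns under an orthogonal design. Convex bodies adapted to a family of projections appear in Dupuis and Ishii (1991), and blocks of logarithmic length are familiar from wavelet thresholding (Cai (1999)). To our knowledge, the new point is a choice of weights under which recovery is automatic for every well-conditioned banded Gram matrix, with constants free of the dimension.

Section 2 defines the estimator, and Section 3 gives its properties. Section 4 contains the lower bounds. Section 5 treats cubic splines, and Section 6 discusses limitations. All proofs are in the Appendix.

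## 2. Methodology

### 2.1. Polynomial splines and zero intervals

Let $M\ge1$ and $\kappa_j=j/(M+1)$ for $0\le j\le M+1$. Let $B_1,\dots,B_L$, with $L=M+d+1$, be the B-splines of degree $d\ge1$ on these knots, and let $\mathbb G$ be their span. The spline $\sum_k\gamma_kB_k$ vanishes on $[\kappa_{j-1},\kappa_j]$ if and only if $\gamma_k=0$ for all $k\in A_j=\{j,\dots,j+d\}$.

We condition on the design throughout. Write $\langle g,h\rangle=n^{-1}\sum_i g(X_i)h(X_i)$, with norm $\|\cdot\|_n$, and use the same notation for vectors in $\mathbb R^n$. For $S\subset\{1,\dots,L\}$, let $\mathbb G_S$ be the span of $\{B_k:k\in S\}$, and let $\Pi_S$ be the orthogonal projection onto it. A *run* is a nonempty set of consecutive indices. The least squares spline is $\widetilde f=\sum_k\widetilde\gamma_kB_k$.

### 2.2. Penalized estimation procedure

Fix an integer $\ell\le L$ and a number $q\in(0,1)$. Define positive weights by

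$$w_m^2=1-\frac12\Big(1-\frac m\ell\Big)\prod_{i=1}^m(1-q^i),\qquad 1\le m\le \ell. \tag{2.1}$$

For $g\in\mathbb G$, put

$$\Omega(g)=\min\Big\{\sum_I w_{|I|}\|g_I\|_n:\ g=\sum_I g_I,\ g_I\in\mathbb G_I\Big\}, \tag{2.2}$$

where $I$ ranges over all runs with $|I|\le\ell$. This is a norm. For a tuning parameter $\mu>0$, the estimator is

$$\widehat f=\arg\min_{g\in\mathbb G}\ \frac12\|Y-g\|_n^2+\lambda\,\Omega(g),\qquad \lambda=\mu\sqrt{\ell/L}. \tag{2.3}$$

The weights are designed for a run that sticks out of the support of $f$ while keeping $m$ members inside it. The outside members are correlated with the shrinkage bias inside the support. After adjustment for the $m$ inside members, this correlation is bounded away from one and decays geometrically in $m$. The product in (2.1) pays for it. The linear factor pays for the noise in each outside member. Because the infinite product is positive, this second payment does not become exponentially small for long runs.

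### 2.3. Computational aspects

Choose an orthonormal basis of each $\mathbb G_I$. Then (2.3) becomes an ordinary group Lasso with at most $L\ell$ disjoint groups, each of size at most $\ell$. The fitted spline is unique when the B-spline design has full rank, so it does not depend on an initial value.

## 3. Large Sample Properties

Let $G=(L\langle B_k,B_l\rangle)_{k,l}$. We use the following conditions.

**(C.1)** The eigenvalues of $G$ lie in $[\Lambda^{-1},\Lambda]$, where $\Lambda>1$.

**(C.2)** The errors are independent, and $E\exp(s\varepsilon_i)\le\exp(\sigma^2s^2/2)$ for all real $s$.

**(C.3)** Either $f\in\mathbb G$, in which case $\Delta=0$, or $f$ is Hölder of order $r\in(0,d+1]$ with constant $H$, in which case $\Delta=HM^{-r}$.

Suppose the $X_i$ are sampled from a density bounded away from zero and infinity, and $M\log n/n\to0$. Then (C.1) holds for a fixed $\Lambda$ with probability tending to one. This follows from the stability of B-splines and Bernstein's inequality for the entries of the band matrix $G$.

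Unless stated otherwise, all constants depend only on $d$ and $\Lambda$. The main step is deterministic.

**Lemma 1.** *Under (C.1), there are constants $q\in(0,1)$, $\ell_0$ and $c_0>0$ such that the following holds for $\ell_0\le\ell\le L$. Let $Z$ be a run that contains $1$ or $L$, or that has at least $\ell+2d$ elements. Let $W$ be its complement, and put*

$$T_S=\|(\Pi_{W\cup S}-\Pi_W)Y\|_n^2,\qquad S\subset Z.$$

*Suppose that every run $S\subset Z$ with $|S|\le\ell$ satisfies $T_S\le c_0\lambda^2$. Suppose also that $T_S\le c_0\lambda^2|S|/\ell$ when such a run contains an endpoint of $Z$. Then $\widehat f\in\mathbb G_W$.*

Adding any element of $\mathbb G_W$ to the data leaves every $T_S$ unchanged. This is why the size and the signs of the signal play no role. From now on, $q$ and $\ell_0$ are those of Lemma 1, and $\ell_0\le\ell\le L$.

**Theorem 1 (Convergence).** *Under (C.1)–(C.3),*

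$$E\|\widehat f-f\|_2^2\le C\Big(\mu^2+\frac{\sigma^2L}{n}+\Delta^2\Big),\qquad E\|\widehat f-f\|_\infty\le C\Big(\mu\sqrt\ell+\sigma\sqrt{\frac{L\log L}{n}}+\Delta\Big).$$

**Theorem 2 (Sparsistency).** *There is a constant $C_*$ such that the following holds under (C.1)–(C.3). Let $t\ge1$ satisfy*

$$\ell t\ge\log L,\qquad \mu^2\ge C_*\Big(\frac{\sigma^2Lt}{n}+\Delta^2\Big). \tag{3.1}$$

*Let $f$ vanish on a nondegenerate closed interval $U$. Suppose $U$ contains $0$ or $1$, or has length at least $(\ell+d)/(M+1)$. Then*

$$\Pr\{\widehat f(x)=0\text{ for all }x\in U\}\ge1-e^{-t}.$$

Taking $U=[0,1]$ covers global sparsity. For a Hölder function and $1\le t\le3\log n$, take $M\asymp(n/t)^{1/(2r+1)}$, $\ell=\lceil\log n\rceil$, and equality for $\mu$ in (3.1). For large $n$,

$$E\|\widehat f-f\|_2^2=O\{(t/n)^{2r/(2r+1)}\}$$

uniformly over the Hölder class. With $t$ fixed, this is the optimal rate (Stone (1982)), at any prescribed failure probability per interval. If $t\to\infty$, however slowly, any fixed finite collection of zero intervals is recovered with probability tending to one.

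One may instead take $t=3\log n$ and $\ell=\ell_0$. A union bound then covers all qualifying intervals at once, and the sup-norm error has the optimal order $(\log n/n)^{r/(2r+1)}$. Under either choice $\widehat f$ is uniformly consistent, so false zeros occur only where $|f|$ is small.

Theorems 1 and 2 of Wang and Kai (2015) state the optimal rate together with sparsistency for the group bridge. However, their conditions (A.3) and (A.4) cannot both hold if $f\not\equiv0$ vanishes on an interval. In their notation, for large $M$ some knot interval in $\mathcal A_3$ adjoins one on which $|f|=O(M^{-r})$. Comparison with a Taylor polynomial extends this bound to any fixed number of neighboring intervals. One group in their $\alpha_n$ therefore has norm $O(M^{-r})$, and (A.3) forces $\lambda_n=O(n^{-1/2}M^{-r(1-\alpha)})$. The quantity that must diverge in (A.4) is then $O(M^{-(1-\alpha)/2})$. Condition (3.1) has no such conflict.

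## 4. Comparison with Other Convex Penalties

In this section the errors are independent $N(0,\sigma^2)$. Let $P$ be any proper, lower semicontinuous convex function on $\mathbb G$. It may depend on the design and on $\sigma$, but not on the responses. Let $\widehat f_P$ minimize $\frac12\|Y-g\|_n^2+P(g)$, and put

$$\mathcal R(P)=\sup_{f\in\mathbb G}E\|\widehat f_P-f\|_n^2.$$

Call $P$ *$\delta$-sparsistent* if $\Pr(\widehat f_P=0\text{ on }U)\ge1-\delta$ whenever $f\in\mathbb G$ vanishes on $U$, and $U$ is $[0,\kappa_j]$ or $[\kappa_j,1]$ for some $1\le j\le M$. Only a single onset or offset has to be respected.

**Theorem 3 (Optimality).** *Assume (C.1), $L\ge\ell_0$ and $0<\delta\le1/e$. The infimum of $\mathcal R(P)$ over all $\delta$-sparsistent convex penalties satisfies*

$$c\,\frac{\sigma^2L\log(1/\delta)}{n}\le\inf_P\mathcal R(P)\le C\,\frac{\sigma^2L\log(1/\delta)}{n}.$$

*The upper bound is attained by (2.3).*

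Call $P$ *sign invariant* if it depends on $\sum_k\gamma_kB_k$ only through $(|\gamma_1|,\dots,|\gamma_L|)$. Let $N$ be the cardinal B-spline of degree $d$, and put $\Gamma_m=\int N(x)N(x-m)\,dx$. The next condition says that the design is locally uniform.

**(C.4)** There are $\varphi_k\in(0,\Lambda]$ with $|G_{kl}-\varphi_k\Gamma_{k-l}|\le\eta$ for $d<k,l\le L-d$.

Suppose the design is sampled from a continuous positive density, $M\to\infty$ and $M\log n/n\to0$. By Bernstein's inequality, (C.4) then holds for each fixed $\eta>0$ with probability tending to one.

**Theorem 4 (Sign invariance).** *Let $d\ge3$. There are constants $\eta>0$ and $M_0$ such that the following holds under (C.1), (C.4) and $M\ge M_0$. Every sign invariant convex penalty that is $\delta$-sparsistent for some $\delta<1/2$ has $\mathcal R(P)=\infty$.*

A norm penalty has finite $\mathcal R(P)$, because $\widetilde f-\widehat f_P$ lies in its dual ball. Hence every sign invariant norm has worst-case failure probability at least $1/2$, at every value of its tuning parameter. This covers the Lasso with any fixed weights. It also covers both forms of the overlapping group Lasso with Euclidean coefficient norms, for any groups and fixed weights. The penalty (2.2) escapes because $\|g_I\|_n$ depends on the relative signs of neighboring coefficients.

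## 5. The Cubic Example

For the degree used most often, there is a simpler penalty. Let

$$\mathcal D=\{B_k\}_{k\le L}\cup\{B_k-B_{k+1}\}_{k<L}\ \text{ if } d=3,\qquad \mathcal D=\{B_k\}_{k\le L}\ \text{ if } d\le2.$$

Let $\|g\|_{\mathcal D}$ be the smallest $\sum_\phi|c_\phi|$ over all expansions $g=\sum_{\phi\in\mathcal D}c_\phi\phi$. Let $\bar f=\sum_k\bar\gamma_kB_k$ minimize $\frac12\|Y-g\|_n^2+(\mu/L)\|g\|_{\mathcal D}$. This is an ordinary Lasso with fewer than $2L$ columns.

**Theorem 5 (Single knot intervals).** *Let $d\le3$. There are constants $\eta>0$, $j_0$, $C_*$ and $C$ such that the following holds under (C.1)–(C.4). Let $0<\delta<1$ and*

$$\mu\ge C_*\{\sigma\sqrt{L\log(2L/\delta)/n}+\Delta\}.$$

*With probability at least $1-\delta$, we have $\|\bar f-f\|_\infty\le C\mu$, and $\bar f$ vanishes on each of the intervals $[\kappa_{j-1},\kappa_j]$, $[0,\kappa_j]$ and $[\kappa_{j-1},1]$, $j_0\le j\le L-j_0$, on which $f$ vanishes.*

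The proof of Theorem 4 uses only knots away from the boundary. For such knots, the threshold $d=3$ is therefore sharp. It is governed by the $\ell_1$ norm of the coefficients in the regression of a cardinal B-spline on all those to its right. This norm is $0.366$, $0.835$ and $1.475$ for $d=1,2,3$. Admitting the first differences lowers the last value below $0.951$.

## 6. Conclusion and Discussion

Zero intervals that reach the boundary or are not too short can be recovered by one convex program, for splines of any degree. Lemma 1 uses only bandedness and (C.1), so it applies to long runs of zero coefficients in any linear model with such a Gram matrix.

The results have limits. The tuning is deterministic and uses bounds on $\sigma$, $H$ and $\Lambda$, so selection by BIC or cross-validation is not covered. The constants are conservative, and we report no simulations. The lower bounds range over the whole spline space. They do not say that the Lasso fails at every smooth function, and they do not apply to two-stage methods such as thresholding or the adaptive Lasso. For $d\ge4$, we do not know whether a convex penalty can resolve single interior knot intervals with the accuracy of Theorem 5.

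## Appendix: Proofs

Put $b_k=\sqrt L\,B_k$, so that $G_{kl}=\langle b_k,b_l\rangle$ and $G_{kl}=0$ for $|k-l|>d$. For $g=\sum_k c_kb_k$, write $|g|_p=\|c\|_p$. By (C.1), $\Lambda^{-1}|g|_2^2\le\|g\|_n^2\le\Lambda|g|_2^2$.

Demko, Moss and Smith (1984) proved the following. If a symmetric matrix has bandwidth $d$ and spectrum in $[\Lambda^{-1},\Lambda]$, then the entries of its inverse are bounded by $C\rho^{|k-l|}$, where $C$ and $\rho\in(0,1)$ depend only on $d$ and $\Lambda$. Apply this to $G_{SS}$, padded with an identity matrix. For every index set $S$,

$$|(G_{SS}^{-1})_{kl}|\le C\rho^{|k-l|},\qquad |\text{coefficient of } b_l \text{ in } \Pi_Sb_k|\le C\rho^{|k-l|}. \tag{P.1}$$

### A. Proof of Lemma 1

**Lemma 2.** *Assume (C.1). Let $W=\{j,\dots,L\}$, and let $I$ be a run with $|I|\le\ell$ and $\min I<j$. Put $J=I\cap W$ and $m=|J|$. Suppose $z\in\mathbb G_W$ satisfies $\|\Pi_{I'}z\|_n\le1$ for all runs $I'\subset W$ with $|I'|\le\ell$. Then, for a constant $C_1$,*

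$$\|(\Pi_I-\Pi_J)z\|_n\le\theta_m(1-\|\Pi_Jz\|_n^2)^{1/2}+C_1\rho^\ell,\qquad \theta_m=\min\{(1-\Lambda^{-2})^{1/2},\,C_1\rho^m\}.$$

*Proof.* Let $v\in\mathbb G_I$ be a unit vector orthogonal to $\mathbb G_J$. Write $v=g-\Pi_Jg$ with $g\in\mathbb G_{I\setminus W}$. Then $1\le\|g\|_n\le\Lambda^{1/2}|g|_2$. Outside $W$, the coefficients of $v-\Pi_Wv$ are those of $g$, so

$$1\ge\|v-\Pi_Wv\|_n\ge\Lambda^{-1/2}|g|_2\ge\Lambda^{-1}.$$

Hence $\|\Pi_Wv\|_n^2\le1-\Lambda^{-2}$ and $|g|_2\le\Lambda^{1/2}$.

By (P.1), the coefficient of $b_{j+i}$ in $\Pi_Wg$ is at most $C\rho^i$ in absolute value. The norm of $\Pi_Wv=\Pi_Wg-\Pi_J\Pi_Wg$ is the distance from $\Pi_Wg$ to $\mathbb G_J$, which is therefore at most $C\rho^m$. Thus $\|\Pi_Wv\|_n\le\theta_m$.

Let $J'=\{j,\dots,j+\ell-1\}\cap W$, which contains $J$. Write $\Pi_Wv=v_1+v_2$ with $v_1\in\mathbb G_{J'}$ and $v_2\in\mathbb G_{W\setminus J'}$. The coefficient bound gives $|v_2|_1\le C\rho^\ell$, and so $\|v_1\|_n\le\theta_m+C\rho^\ell$. With $u=\Pi_Jz$,

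$$\langle v,z\rangle=\langle\Pi_Wv,z-u\rangle=\langle v_1,\Pi_{J'}z-u\rangle+\langle v_2,z-u\rangle.$$

Here $\|\Pi_{J'}z-u\|_n^2\le1-\|u\|_n^2$, and $|\langle b_k,z-u\rangle|\le2\Lambda^{1/2}$ for $k\in W$. Taking the supremum over $v$ proves the lemma. ∎

*Choice of constants.* Choose $q<1$ so that

$$(1+\Lambda^{-2})\theta_m^2\le q^{m+1}\quad\text{for all } m\ge0.$$

This is possible because the left side is at most $1-\Lambda^{-4}$, and its $(m+1)$th root tends to $\rho^2$. Put $p_m=\prod_{i=1}^m(1-q^i)$, so that $p_0=1$ and $p_\infty>0$. Put $w_0=0$, $s_0=1$, and $s_m=(1-m/\ell)/2$ for $1\le m\le\ell$. Then $1-w_m^2=p_ms_m$. Finally, let $c_0=p_\infty/(16\Lambda^2)$, and choose $\ell_0$ so that $C_1^2\rho^{2\ell}\le c_0/\ell$ for all $\ell\ge\ell_0$.

*Reduction.* We use the primal-dual witness method (Wainwright (2009)). By scaling, assume $\lambda=1$. Minimize

$$\frac12\Big\|\widetilde f-\sum_I g_I\Big\|_n^2+\sum_I w_{|I|}\|g_I\|_n$$

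using only the runs $I\subset W$ with $|I|\le\ell$. Let $z=\widetilde f-\sum_I g_I$ be the residual at a minimizer. Optimality gives $\|\Pi_Iz\|_n\le w_{|I|}\le1$ for these runs.

It suffices to prove $\|\Pi_Iz\|_n\le w_{|I|}$ for the runs that meet $Z$. The restricted minimizer, extended by zeros, then satisfies the optimality conditions of the full problem. Since $\widehat f$ is unique, it lies in $\mathbb G_W$.

*Verification.* Let $W_-$ and $W_+$ be the parts of $W$ to the left and right of $Z$. Either may be empty, and their spans are orthogonal. Let $I$ meet $Z$, with $|I|\le\ell$. By the assumption on $Z$, the space $\mathbb G_I$ is orthogonal to at least one of these spans. By symmetry, assume it is orthogonal to $\mathbb G_{W_-}$. Put $J=I\cap W_+$, $m=|J|$, $S=I\cap Z$ and $u=\Pi_Jz$.

Since $z-\Pi_Wz=\widetilde f-\Pi_W\widetilde f$,

$$(\Pi_I-\Pi_J)z=(\Pi_I-\Pi_J)\Pi_{W_+}z+\Pi_I(\widetilde f-\Pi_W\widetilde f).$$

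The last term has squared norm at most $T_S$, because $I\subset W\cup S$. Lemma 2 bounds the first term, which is zero if $W_+$ is empty. Hence

$$\|\Pi_Iz\|_n^2\le\|u\|_n^2+\big\{\theta_m(1-\|u\|_n^2)^{1/2}+C_1\rho^\ell+T_S^{1/2}\big\}^2.$$

Use $(x+y)^2\le(1+\Lambda^{-2})x^2+(1+\Lambda^2)y^2$ and $\|u\|_n\le w_m$. This gives

$$1-\|\Pi_Iz\|_n^2\ge(1-q^{m+1})(1-w_m^2)-4\Lambda^2(c_0/\ell+T_S).$$

The first term on the right equals $p_{m+1}s_m$, and $p_{m+1}\ge p_{|I|}\ge p_\infty$. Therefore

$$w_{|I|}^2-\|\Pi_Iz\|_n^2\ge p_\infty(s_m-s_{|I|})-4\Lambda^2(c_0/\ell+T_S). \tag{P.2}$$

If $m=0$, then $s_m-s_{|I|}\ge1/2$ and $T_S\le c_0$. If $m\ge1$, then $s_m-s_{|I|}=|S|/(2\ell)$. In that case $S$ contains an endpoint of $Z$, so $T_S\le c_0|S|/\ell$. In both cases the right side of (P.2) is nonnegative. ∎

### B. Proofs of Theorems 1 and 2

We use two standard facts (de Boor (1978); Schumaker (1981)). First, under (C.3) there is $f^*=\sum_k\gamma_k^*B_k$ with $\|f-f^*\|_\infty\le C\Delta$. Second, the $k$th B-spline coefficient of any spline is bounded by $C$ times its sup-norm on the support of $B_k$.

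The B-splines are nonnegative and sum to one. Together with (P.1), this gives, for bounded $h$ and for $g=\sum_k\gamma_kB_k$,

$$|\langle h,b_k\rangle|\le CL^{-1/2}\|h\|_\infty,\qquad \|g\|_\infty\le\|\gamma\|_\infty\le C\sqrt L\max_k|\langle g,b_k\rangle|. \tag{P.3}$$

Also $g^2\le\sum_k\gamma_k^2B_k$, so $\|g\|_2\le C\|g\|_n$.

*Proof of Theorem 1.* Let $z=\widetilde f-\widehat f$. Optimality gives $\|\Pi_Iz\|_n\le\lambda$ for every run with $|I|\le\ell$. Partition the indices into at most $2L/\ell$ such runs. Then

$$\|z\|_n^2\le\Lambda\sum_k\langle z,b_k\rangle^2\le\Lambda^2\sum_I\|\Pi_Iz\|_n^2\le2\Lambda^2\mu^2.$$

Since $E\|\widetilde f-f^*\|_n^2\le C\Delta^2+\sigma^2L/n$, the first bound follows.

For the second, note that $\langle\widehat f-f^*,b_k\rangle=\langle f-f^*+\varepsilon-z,b_k\rangle$. We have $|\langle z,b_k\rangle|\le\Lambda^{1/2}\lambda$ and $E\max_k|\langle\varepsilon,b_k\rangle|\le C\sigma\sqrt{\log L/n}$. Now apply (P.3). ∎

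*Proof of Theorem 2.* Let $Z$ be the union of the $A_j$ over the knot intervals whose interiors meet $U$. This run has the form required in Lemma 1. With $W=Z^c$, every element of $\mathbb G_W$ vanishes on $U$.

We first use the sparse modification of Wang and Kai (2015). If $f\in\mathbb G$, then $\gamma^*_k=0$ on $Z$. In the Hölder case, Taylor expansion at an endpoint of $U$ gives $|f|\le C\Delta$ on the support of each $B_k$ with $k\in Z$. In both cases,

$$\max_{k\in Z}|\gamma_k^*|\le C\Delta. \tag{P.4}$$

Deleting these coefficients from $f^*$ gives $f_0\in\mathbb G_W$ with $\|f-f_0\|_\infty\le C\Delta$.

For $S\subset Z$, the operator $Q_S=\Pi_{W\cup S}-\Pi_W$ is a projection of rank $|S|$, and $Q_Sf_0=0$. A unit vector in its range has the form $v=g-\Pi_Wg$, with $g\in\mathbb G_S$ and $|g|_2\le\Lambda^{1/2}$. By (P.1), $|v|_1\le C|S|^{1/2}$. By (P.3), $\|Q_Sf\|_n^2\le C|S|\Delta^2/L$. Thus

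$$T_S\le2\|Q_S\varepsilon\|_n^2+C|S|\Delta^2/L.$$

Under (C.2), a projection $Q$ of rank $k$ satisfies

$$\Pr\{n\|Q\varepsilon\|_n^2>\sigma^2(k+2\sqrt{kx}+2x)\}\le e^{-x}$$

(Hsu, Kakade and Zhang (2012)). So for any $\nu\ge|S|$, we have $\|Q_S\varepsilon\|_n^2\le11\sigma^2\nu t/n$ with probability at least $1-e^{-3\nu t}$. If $C_*$ is large enough, this inequality implies $T_S\le c_0\mu^2\nu/L=c_0\lambda^2\nu/\ell$.

Apply this with $\nu=|S|$ to the runs that contain an endpoint of $Z$. There are at most two of each length. Apply it with $\nu=\ell$ to the at most $L$ runs in $Z$ of length $\min(\ell,|Z|)$. This also controls the shorter runs, since $T_S$ increases with $S$. The hypotheses of Lemma 1 therefore fail with probability at most

$$2\sum_{k\ge1}e^{-3kt}+Le^{-3\ell t}\le\frac{2e^{-3t}}{1-e^{-3}}+e^{-2t}\le e^{-t}.\qquad ∎$$

### C. Proof of Theorem 3

Write $\widehat f_P=F(\widetilde f)$, where $F$ is the proximal map of $P$ in $(\mathbb G,\|\cdot\|_n)$. The map $F$ is nonexpansive, so $y\mapsto y-F(y)$ is monotone. For $f\in\mathbb G$, we have $\widetilde f=f+\xi$, where $\xi$ is isotropic Gaussian with variance $\sigma_n^2=\sigma^2/n$ in each direction. Let $z_\delta$ be the upper $\delta$ quantile of $N(0,1)$.

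The next proof sends the signal to infinity, as in the large signal bias of Bellec (2018).

**Lemma 3.** *Assume (C.1). Let $P$ be $\delta$-sparsistent with $0<\delta<1/2$, and let $\mathcal R=\mathcal R(P)<\infty$. Let $\mathcal K$ be the closed convex hull of $\{y-F(y):y\in\mathbb G\}$. Every element of $\mathcal K$ has norm at most $2\sqrt{\mathcal R}$. Let $V$ be the space of splines vanishing on $[0,\kappa_j]$, or on $[\kappa_j,1]$, where $1\le j\le M$, and let $\Pi$ be the projection onto $V$. Then*

$$\Pi z+v\in\mathcal K\qquad\text{whenever } z\in\mathcal K,\ v\in\mathbb G,\ v\perp V,\ \|v\|_n\le\sigma_nz_\delta. \tag{P.5}$$

*Proof.* The minimax risk for an unrestricted normal mean gives $\mathcal R\ge L\sigma_n^2$. Hence

$$\|y-F(y)\|_n\le E\|y-F(y+\xi)\|_n+E\|\xi\|_n\le2\sqrt{\mathcal R}.$$

Let $u$ be an exposed point of $\Pi\mathcal K$, so that $u$ is the unique maximizer of $\langle\cdot,e\rangle$ there for some $e\in V$. For $i=1,2,\dots$, put $z^{(i)}=ie+\xi-F(ie+\xi)$. By monotonicity,

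$$\langle z^{(i)}-\{y-F(y)\},\ ie+\xi-y\rangle\ge0\quad\text{for every } y.$$

Divide by $i$ and let $i\to\infty$. This shows that $\langle z^{(i)},e\rangle\to\max_{\mathcal K}\langle\cdot,e\rangle$, and hence $\Pi z^{(i)}\to u$ for every $\xi$.

Each event $\{F(ie+\xi)\in V\}$ has probability at least $1-\delta$. So does the event that infinitely many of them occur. On that event, $z^{(i)}-\Pi z^{(i)}=\xi-\Pi\xi$ infinitely often, and so $u+\xi-\Pi\xi\in\mathcal K$.

The closed convex set $\{v\perp V:u+v\in\mathcal K\}$ thus has Gaussian measure at least $1-\delta$. If it missed a point of norm at most $\sigma_nz_\delta$, it would lie in a half-space of measure less than $1-\delta$. So it contains the ball of that radius. Finally, $\Pi\mathcal K$ is the closed convex hull of its exposed points (Rockafellar (1970), Section 18). This proves (P.5). ∎

Write $\mathbb G_{>k}$ for the span of $\{B_l:l>k\}$, and $\Pi_{>k}$ for the projection onto it. Let $e_k\in\mathbb G_{>k-1}$ be a unit vector orthogonal to $\mathbb G_{>k}$.

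For the lower bound we may assume $\mathcal R<\infty$. Start at any point of $\mathcal K$. Apply (P.5) with $V=\mathbb G_{>k}$ and $v=\sigma_nz_\delta e_k$, for $k=M+d,\dots,d+1$ in turn. After the first step, each projection leaves the current point unchanged, and each step adds an orthogonal vector. The final point has squared norm at least $M\sigma_n^2z_\delta^2$. Hence

$$\mathcal R\ge\sigma_n^2\max(L,\ Mz_\delta^2/4)\ge c\,\sigma_n^2L\log(1/\delta).$$

For the upper bound, use Theorems 1 and 2 with $\Delta=0$, $t=\log(1/\delta)$, $\ell=\max(\ell_0,\lceil\log L\rceil)$, and equality for $\mu$ in (3.1). ∎

### D. Proof of Theorem 4

Let $\Gamma(\zeta)=\sum_m\Gamma_m\zeta^m$. It is classical (Schoenberg (1973)) that

$$\Gamma(e^{\mathrm i\omega})=\sum_{j\in\mathbb Z}\Big\{\frac{\sin(\omega/2)}{\omega/2+\pi j}\Big\}^{2d+2},\qquad \Gamma(\zeta)=c_d\,a(\zeta)a(1/\zeta). \tag{P.6}$$

Here $c_d>0$ and $a(\zeta)=\prod_{i=1}^d(1+\beta_i\zeta)=\sum_{m=0}^d a_m\zeta^m$, with $1>\beta_1>\dots>\beta_d>0$.

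Write $1/a(\zeta)=\sum_{m\ge0}(-1)^mh_m\zeta^m$. Each $h_m$ is a complete homogeneous symmetric polynomial in the $\beta_i$, so

$$0<\beta_1h_m\le h_{m+1}\le a_1h_m. \tag{P.7}$$

For $i\ge-1$, put $\pi_i(\zeta)=\sum_{m>i}a_m\zeta^m/a(\zeta)$. Thus $\pi_{-1}=1$, $\pi_0=1-1/a$, and $\pi_i=0$ for $i\ge d$.

**Lemma 4.** *For each $\epsilon>0$ there are $\eta>0$ and $j_1>d$, depending on $\epsilon$, $d$ and $\Lambda$, such that the following holds under (C.1) and (C.4). Let $j_1\le k\le L-j_1$ and $0\le i\le d$. The coefficients of $(B_{k+m})_m$ in $\Pi_{>k+i}B_k$ are within $\epsilon$, in $\ell_1$, of the Taylor coefficients of $\pi_i$. The mirror statement holds for projections to the left.*

*Proof.* Let $(c_m)$ be the Taylor coefficients of $\pi_i$. They are summable and vanish for $m\le i$. The series

$$\Gamma(\zeta)\{1-\pi_i(\zeta)\}=c_d\,a(1/\zeta)\sum_{m\le i}a_m\zeta^m$$

has no power above $\zeta^i$. So $\sum_m\Gamma_{l-m}c_m=\Gamma_l$ for all $l>i$.

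Truncate $c$ at index $m_0$ to get $c'$, and take $j_1>m_0+2d$. Insert $c'$ in the normal equations $\sum_mG_{k+l,k+m}c_m=G_{k+l,k}$, $l>i$. By (C.4), the residual has $\ell_1$ norm at most $C(\|c-c'\|_1+\eta)$. By (P.1), the exact solution is within $C(\|c-c'\|_1+\eta)$ of $c'$. Take $m_0$ large and $\eta$ small. ∎

We next show that $\sum_{m\ge1}h_m>1$ for $d\ge3$. By (P.6), $\Gamma(-1)\le2.01(2/\pi)^{2d+2}$. Jensen's formula and the term $j=0$ in (P.6) give

$$\log c_d=\frac1\pi\int_0^\pi\log\Gamma(e^{\mathrm i\omega})\,d\omega\ge(2d+2)(1-\log\pi).$$

Hence $a(-1)^2\le2.01(2/e)^{2d+2}<1/4$, and $\sum_{m\ge1}h_m=1/a(-1)-1>1$.

Choose $m_1$ and $\tau<1$ with $\tau\sum_{m=1}^{m_1}h_m>1$. Define

$$\omega_0=1,\qquad \omega_i=\tau\sum_{m=1}^{\min(m_1,i)}h_m\omega_{i-m}.$$

This sequence is positive and grows geometrically, so we can fix $i_0$ with $\omega_{i_0}>1$. Use Lemma 4 with $\epsilon=(1-\tau)\min_{1\le m\le m_1}h_m$. For large $M$, there are indices $k_0$ and $k_1=k_0+i_0$ in $[j_1,L-j_1]$.

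Suppose that $P$ is sign invariant and $\delta$-sparsistent, with $\mathcal R(P)<\infty$. For $z\in\mathbb G$, put $x(z)=(\langle z,B_k\rangle)_k$. The vectors $x(y-F(y))$ are exactly the subgradients of $P$, viewed as a function of the coefficients. The set $x(\mathcal K)$ is therefore invariant under sign changes of the coordinates. Put $D_k=\max_{z\in\mathcal K}|x_k(z)|$. It is finite by Lemma 3. Moreover, $D_{k_1}>0$ by (P.5) with $v=\pm\sigma_nz_\delta e_{k_1}$.

Start from $z\in\mathcal K$ with $|x_{k_1}(z)|=D_{k_1}$. For $k=k_1-1,\dots,k_0$ in turn, write $\Pi_{>k}B_k=\sum_{l>k}c_lB_l$ and do the following.

1. Change the signs of $x(z)$ so that $c_lx_l(z)\ge0$ for all $l>k$.
2. Replace $z$ by $\Pi_{>k}z$.

Both steps keep $z$ in $\mathcal K$, and neither changes $|x_l|$ for $l>k$. Afterwards,

$$x_k=\sum_{l>k}|c_l||x_l|\ge\tau\sum_{m=1}^{m_1}h_m|x_{k+m}|.$$

By induction, $|x_{k_1-i}|\ge\omega_iD_{k_1}$, so $D_{k_0}\ge\omega_{i_0}D_{k_1}$. The mirror argument gives $D_{k_1}\ge\omega_{i_0}D_{k_0}$. This contradicts $\omega_{i_0}>1$. ∎

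### E. Proof of Theorem 5

Let $Z$ be $A_j$, $\{k\le j+d\}$ or $\{k\ge j\}$, and let $W=Z^c$. We claim that, for small $\eta$ and large $j_0$,

$$\|\Pi_W\phi\|_{\mathcal D}\le0.96\quad\text{for every }\phi\in\mathcal D\setminus\mathbb G_W. \tag{P.8}$$

Define the *cost* of a power series as the infimum of the $\ell_1$ norms of its expansions in the terms $\zeta^m$ and, if $d=3$, also $\zeta^m-\zeta^{m+1}$. We bound the costs of the limiting series from Lemma 4 by $0.951$. Truncating these expansions and using $\|\sum_k\gamma_kB_k\|_{\mathcal D}\le\|\gamma\|_1$ then gives (P.8).

Take $Z=A_j$ and put $i=j+d-k$. The projection $\Pi_W$ is the sum of a left and a right projection. For $\phi=B_k$, the two parts correspond to $\pi_i$ and $\pi_{d-i}$, with $0\le i\le d$. For $\phi=B_k-B_{k+1}$, they correspond, up to sign, to $\chi_i$ and $\chi_{4-i}$, where $\chi_i=\pi_i-\zeta\pi_{i-1}$ and $0\le i\le4$. For the other two choices of $Z$, only one part is present, and elements of $\mathcal D$ whose indices all lie in $Z\setminus A_j$ project to zero.

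The numbers $\beta_i$ are as follows.

| $d$ | $(\Gamma_m)$ proportional to | $\beta_i$ |
|---|---|---|
| 1 | 1, 4, 1 | 0.26795 |
| 2 | 1, 26, 66, 26, 1 | 0.43058, 0.04310 |
| 3 | 1, 120, 1191, 2416, 1191, 120, 1 | 0.53528, 0.12255, 0.00915 |

For $d=1$, the cost of $\pi_0$ is $1/a(-1)-1<0.367$. For $d=2$, it is below $0.836$, and the cost of $\pi_1$ is $a_2/a(-1)<0.035$. This settles $d\le2$.

For $d=3$, we have $(a_1,a_2,a_3)=(0.6670,0.0716,0.0006)$ to four decimals. Evaluating $1/a(\pm1)$ gives, to the same accuracy,

$$h_{\rm ev}=h_0+h_2+\cdots=1.5250,\qquad h_{\rm od}=h_1+h_3+\cdots=0.9500.$$

An alternating series with magnitudes $y_0\ge y_1\ge\cdots$ costs at most $y_0+y_2+\cdots$. Indeed, $y_0-y_1\zeta=(y_0-y_1)+y_1(1-\zeta)$, and the later pairs are treated in the same way. By (P.7), the $h_m$ decrease. So $1/a$ costs at most $h_{\rm ev}$, and

$$\operatorname{cost}(\pi_0)\le h_{\rm od}<0.951,\qquad \operatorname{cost}(\pi_1)\le(a_2+a_3)h_{\rm ev}<0.111,\qquad \operatorname{cost}(\pi_2)\le a_3h_{\rm ev}<0.001.$$

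Next, $\chi_0=-(1-a_1)\zeta-h_2\zeta^2+h_3\zeta^3-\cdots$ costs at most $h_{\rm ev}-a_1<0.86$. Also,

$$\chi_1=-\zeta^2\sum_{m\ge0}(-1)^my_m\zeta^m+\frac{a_3\zeta^3}{a(\zeta)},\qquad y_m=h_{m+1}-a_2h_m.$$

By (P.7), $y_m\ge0.46h_m$ and $y_{m+1}\le0.40h_m$, so the $y_m$ are positive and decreasing. Hence $\chi_1$ costs at most $h_{\rm od}-(a_2-a_3)h_{\rm ev}<0.85$. By the triangle inequality, $\chi_2$ and $\chi_3$ cost at most $0.112$ and $0.001$. Finally, $\chi_4=0$. Every required sum of two costs is below $0.951$, which proves (P.8).

Now let $\bar f=\sum_\phi c_\phi\phi$ be an expansion attaining $\|\bar f\|_{\mathcal D}$, and put $s=\sum_{\phi\notin\mathbb G_W}|c_\phi|$. Replace $\bar f$ by $\Pi_W\bar f$. By (P.8), the penalty falls by at least $0.04s\mu/L$. The squared error term rises by at most

$$\langle\widetilde f-\Pi_W\widetilde f,\ \bar f\rangle\le CsL^{-1}\max_{k\in Z}|\widetilde\gamma_k|.$$

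The last inequality holds because $\widetilde f-\Pi_W\widetilde f$ is orthogonal to $\mathbb G_W$, and by (P.1) its B-spline coefficients are bounded by $C\max_{k\in Z}|\widetilde\gamma_k|$. Since $\bar f$ is a minimizer, there is a constant $c>0$ such that $\max_{k\in Z}|\widetilde\gamma_k|\le c\mu$ forces $s=0$, that is, $\bar f\in\mathbb G_W$.

Optimality also gives $|\langle\widetilde f-\bar f,B_k\rangle|\le\mu/L$, so $\|\bar\gamma-\widetilde\gamma\|_\infty\le C\mu$ by (P.3). By (P.3), (C.2) and a union bound, with probability at least $1-\delta$,

$$\|\widetilde\gamma-\gamma^*\|_\infty\le C\{\sigma\sqrt{L\log(2L/\delta)/n}+\Delta\}.$$

On this event, $\|\bar f-f\|_\infty\le C\mu$. If $C_*$ is large enough, (P.4) also gives $\max_{k\in Z}|\widetilde\gamma_k|\le c\mu$ for every listed interval on which $f$ vanishes. ∎
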